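\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pL}{p^{\mathrm{LDA}}}
\newcommand{\LL}{\mathcal{L}^{\mathrm{LDA}}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\Op}{\mathcal{O}}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Poisson}{Poisson}

\title{On the Loss Functions That Connect Non-negative Matrix\\
Factorization to Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

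\begin{abstract}
Non-negative matrix factorization (NMF) with normalized factors and a Dirichlet prior is known to coincide with latent Dirichlet allocation (LDA) when its loss is the Kullback--Leibler divergence. We determine all entrywise losses to which this connection extends. Over the original vocabulary, the Kullback--Leibler divergence is essentially the only one. If the words may be re-encoded, NMF is a limit of LDA models if and only if the derivative of the loss is operator monotone. If the documents may be latent, NMF is an exact mixture of LDA models if and only if the loss grows at most logarithmically at the boundary. Its variational inference algorithm is then the LDA algorithm applied to expected word counts. For the $\beta$-divergence, the three conditions read $\beta=1$, $1\le\beta\le2$, and $\beta\ge1$, and we obtain closed-form joint updates for all $\beta\ge1$. In particular, the connection to LDA extends to least squares, but not to the Itakura--Saito divergence.
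\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{lee} and latent Dirichlet allocation (LDA) \cite{blei} both describe each sample of a data set as a combination of a few non-negative parts. They are specified in different ways. LDA is a fixed generative model for word counts, whereas an NMF model $X\approx WH$ is defined by a loss function that is chosen to suit the data. Least squares is common for images, the Kullback--Leibler (KL) divergence for counts, and the Itakura--Saito divergence for audio. All three belong to the family of $\beta$-divergences \cite{fevotte}.

For the KL divergence, the relationship between the two approaches is well understood. NMF has the same solutions as probabilistic latent semantic analysis (PLSA) \cite{hofmann} up to scaling \cite{gaussier,ding}. Geiger and Park \cite{geiger} showed that normalizing the columns of both factors and placing a Dirichlet prior on the columns of $H$ turns NMF into LDA, with the same objective and the same variational inference (VI) algorithm. Their argument relies on the form of the KL divergence: its logarithmic term is a multinomial log-likelihood, and its linear term is constant under the normalization. They leave other loss functions as an open direction.

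In this paper, we answer this question for all continuous entrywise losses that are bounded below. The answer depends on the corpus to which LDA is applied. We consider three possibilities and give a necessary and sufficient condition for each.

\begin{enumerate}[leftmargin=*]
\item NMF is LDA on a corpus over the original vocabulary if and only if the loss is the KL divergence, up to a transformation of the data and terms that the normalization makes constant. This is the converse of the equivalence in \cite{geiger}.
\item NMF is a limit of LDA models on deterministically re-encoded corpora if and only if the derivative of the loss is operator monotone. Non-linear reparametrizations of the topics do not enlarge this class.
\item NMF is exactly LDA on a latent corpus if and only if the loss grows at most logarithmically at the boundary. Each VI step is then an LDA step on expected word counts. For all other losses, variational bounds of the LDA form fail to exist.
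\item For the $\beta$-divergence, the three classes are $\{1\}$, $[1,2]$, and $[1,\infty)$. We give the latent corpus and the joint updates explicitly for every $\beta\ge1$.
\end{enumerate}

The second result rests on L\"owner's theorem \cite{loewner,bhatia}. The main step is to show that a re-encoding of an entrywise loss cannot make use of features that compare several words at once. The third result draws on the theory of Bernoulli factories. Its growth condition and the idea of exhausting a function by Bernstein polynomials go back to Keane and O'Brien \cite{keane}, with multivariate versions in \cite{morina,paesleme}. We include a short proof of the variant we need.

\section{Related work}

\paragraph{NMF and topic models.}
The exact correspondences in \cite{gaussier,ding,buntine,carbonetto,geiger} all concern the KL divergence or, equivalently, Poisson noise. A least squares loss has been used as a surrogate for the LDA likelihood \cite{yurochkin}. Negative binomial and compound Poisson factorizations observe a latent Poisson count in each entry through noise \cite{zhou,basbug,gouvert}. Replacing the data by expected latent counts during VI, as we do in Section~\ref{sec:alg}, is the approach of \cite{gouvert} for these models. Our latent documents may couple different words, which is how we reach losses such as least squares. We are not aware of an earlier classification of the losses that lead to LDA.

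\paragraph{Joint updates.}
A joint auxiliary function for the $\beta$-divergence was proposed in \cite{marmin} and extended to tensors in \cite{leplat}. In \cite{marmin}, it is decreased by alternating between the factors, because no closed-form joint minimizer is available. Simultaneous multiplicative updates for polynomial objectives on simplices go back to Baum and Eagon \cite{baum}, and updates of this type were applied to least squares NMF in \cite{panageas}. Our update for point estimates at $\beta=2$ is an instance of the Baum--Eagon map.

\section{Preliminaries}

We follow the notation of \cite{geiger}, except that the variational Dirichlet parameters are called $\gamma$. There are $V$ words, $K\ge2$ topics, and $D$ documents $x_d$, which are the columns of $X$. We write $\Delta_{V-1}$ for the standard simplex in $\R^V$ and $\Delta^\circ_{V-1}$ for its points with positive coordinates. For vectors, $|\mu|=\sum_v\mu_v$ and $\mu^y=\prod_v\mu_v^{y_v}$. A \emph{topic matrix} is a matrix $W$ with $K$ columns, each in $\Delta^\circ_{V-1}$. The density of the prior $\Dir(\alpha)$, $\alpha\in\R^K_{>0}$, is denoted by $p(h|\alpha)$.

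\subsection{Non-negative matrix factorization (NMF)}

Let $\mathcal X$ be the set of possible data values. A \emph{loss} is a function $\ell\colon\mathcal X\times(0,1)\to\R$ such that $\ell(x,\cdot)$ is continuous and bounded below for every $x\in\mathcal X$. The reconstruction error of a document is $D_\ell(x_d\,\|\,\mu)=\sum_v\ell(x_{vd},\mu_v)$. With normalized factors and a Dirichlet prior, the objective of NMF is the product over all documents of
\begin{equation}
p^\ell(x_d|W,\alpha)=\int p(h|\alpha)\,e^{-D_\ell(x_d\|Wh)}\,dh .
\end{equation}
If $\ell$ is a negative log-likelihood, this is the marginal likelihood. For any loss, we call the normalized integrand the posterior density of $h$. Our main example is the $\beta$-divergence
\begin{equation}
\ell_\beta(x,t)=\frac{x^\beta}{\beta(\beta-1)}+\frac{t^\beta}{\beta}-\frac{x\,t^{\beta-1}}{\beta-1},
\end{equation}
which is extended by continuity to the Itakura--Saito divergence at $\beta=0$ and the KL divergence at $\beta=1$. The case $\beta=2$ is least squares.

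\subsection{Latent Dirichlet allocation (LDA)}

As in \cite{geiger}, word counts may be any non-negative real numbers. Omitting the multinomial coefficient, the LDA likelihood of a document $y\in\R^V_+$ is
\begin{equation}
\pL(y|W,\alpha)=\int p(h|\alpha)\,(Wh)^y\,dh .
\end{equation}
Let $\gamma_d\in\R^K_{>0}$, let $(\phi_{vkd})_k\in\Delta_{K-1}$, and put $\widetilde h_{kd}=\exp(\psi(\gamma_{kd})-\psi(|\gamma_d|))$, where $\psi$ is the digamma function. By Jensen's inequality, the log-likelihood of a corpus $Y$ is at least
\begin{equation}\label{eq:elbo}
\LL(Y|W,\alpha,\gamma,\phi)=\sum_{v,k,d}y_{vd}\phi_{vkd}\log\frac{w_{vk}\widetilde h_{kd}}{\phi_{vkd}}-\sum_d\KL(\Dir(\gamma_d)\,\|\,\Dir(\alpha)).
\end{equation}
For fixed $\alpha$, one step of the VI algorithm \cite{blei} consists of the updates
\begin{equation}\label{eq:lda}
\phi_{vkd}\propto w_{vk}\widetilde h_{kd},\qquad
w_{vk}\propto\sum_d y_{vd}\phi_{vkd},\qquad
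\gamma_{kd}=\alpha_k+\sum_v y_{vd}\phi_{vkd}.
\end{equation}

\subsection{Operator monotone functions}

A function $f\colon(0,1)\to\R$ is \emph{operator monotone} if $f(A)\preceq f(B)$ for all Hermitian matrices $A\preceq B$ of any size with spectra in $(0,1)$. By L\"owner's theorem \cite{loewner}, \cite[Section V.4]{bhatia}, this is equivalent to each of the following statements.
\begin{enumerate}[label=(L\arabic*)]
\item $f$ extends analytically to $(\mathbb C\setminus\R)\cup(0,1)$, with non-negative imaginary part on the upper half-plane.
\item $f(t)=c+\int_{[-1,1]}\frac{2t-1}{1+\lambda(2t-1)}\,\rho(d\lambda)$ for some $c\in\R$ and a finite non-negative measure $\rho$.
\end{enumerate}
We denote by $\Op$ the convex cone of differentiable functions on $(0,1)$ whose derivative is operator monotone.

\section{Connection between NMF with a general loss and LDA}\label{sec:main}

We compare $p^\ell$ with the LDA likelihood in three ways. An \emph{encoding} is a non-negative matrix $A$ with $V$ columns, each summing to one, and without zero rows. It randomly translates each word into a new vocabulary, so that the topics $W$ become $AW$. In each of the following properties, the objects on the right-hand side may depend on $x_d$, and the identity must hold for all topic matrices $W$.

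\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item \emph{Direct equivalence.} For every $x_d\in\mathcal X^V$, there are counts $y\in\R^V_+$ and $c>0$ with
\[p^\ell(x_d|W,\alpha)=c\,\pL(y|W,\alpha).\]
\item \emph{Equivalence after re-encoding.} For every $x_d\in\mathcal X^V$, there are encodings $A_j$, non-negative count vectors $y_j$, and $c_j>0$ with
\[p^\ell(x_d|W,\alpha)=\lim_{j\to\infty}c_j\,\pL(y_j|A_jW,\alpha).\]
\item \emph{Equivalence with latent documents.} For every $x_d\in\mathcal X^V$, there is a non-negative Borel measure $m_d$ on $\R^V_+$ with
\[p^\ell(x_d|W,\alpha)=\int\pL(y|W,\alpha)\,m_d(dy).\]
\end{enumerate}
The equivalence of objectives in \cite{geiger} states that the KL divergence satisfies (E1) with $y=x_d$. Our main result describes all losses with each of the three properties.

\begin{theorem}\label{thm:main}
Let $V\ge3$, $K\ge2$, $\alpha\in\R^K_{>0}$, and let $\ell$ be a loss.
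\begin{enumerate}[label=(\roman*)]
\item (E1) holds if and only if $\ell(x,t)=-y(x)\log t+ct+b(x)$ for functions $y\ge0$ and $b$ and a constant $c\in\R$.
\item (E2) holds if and only if $\ell(x,\cdot)\in\Op$ for every $x\in\mathcal X$.
\item (E3) holds if and only if for every $x\in\mathcal X$ there is a constant $C\ge0$ with
\begin{equation}\label{eq:growth}
\ell(x,t)\le C-C\log\big(t(1-t)\big)\qquad\text{for all }t\in(0,1).
\end{equation}
In this case, $m_d$ can be chosen to be supported on integer count vectors.
\end{enumerate}
Moreover, (E1) implies (E2), and (E2) implies (E3).
\end{theorem}

The three parts are proved in Appendices~\ref{app:direct}, \ref{app:encode}, and \ref{app:latent}. None of the conditions involves $V$, $K$, or $\alpha$. The identities are established before integrating over $h$, so they also hold for PLSA and for any other prior on the simplex. In (E2), one sequence of encodings can be used for the whole corpus. The assumption $V\ge3$ cannot be dropped from (i) and (ii): for $V=2$, adding any bounded continuous function with $u(1-t)=-u(t)$ to the loss leaves $D_\ell$ unchanged.

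Property (E2) transforms the topics linearly, and one might expect more flexible transformations to cover more losses. This is not the case, even if the transformation is chosen separately for every $W$.

\begin{theorem}\label{thm:posterior}
Let $V,K\ge3$. Then $\ell(x,\cdot)\in\Op$ for every $x\in\mathcal X$ if and only if the following holds. For every $x_d$ and every topic matrix $W$, the posterior density of $h$ is a pointwise limit on $\Delta^\circ_{K-1}$ of LDA posterior densities with prior $\Dir(\alpha)$, whose vocabularies, topic matrices, and counts may depend arbitrarily on $x_d$ and $W$.
\end{theorem}

The proof is given at the end of Appendix~\ref{app:encode}.

\section{Algorithms for NMF with latent documents}\label{sec:alg}

We now turn from objectives to algorithms. Fix measures $m_d$ as in (E3) and define
\begin{equation}
F_d(\mu)=\int\mu^y\,m_d(dy),\qquad Q_{d,\mu}(dy)=\frac{\mu^y\,m_d(dy)}{F_d(\mu)}\qquad(\mu\in\R^V_{>0},\ |\mu|\le1).
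\end{equation}
The function $F_d$ is finite and agrees with $e^{-D_\ell(x_d\|\cdot)}$ on $\Delta^\circ_{V-1}$ (Lemma~\ref{lem:reduce}). We assume that for every word $v$, some $m_d$ gives positive mass to $\{y_v>0\}$. For the KL divergence, this says that $X$ has no zero row.

The latent variables are those of LDA together with the document itself. We therefore extend the variational family of LDA by a probability measure $Q_d\ll m_d$ with finite mean $\bar y_d$. Since \eqref{eq:elbo} is affine in the counts, the variational objective becomes
\begin{equation}\label{eq:elbo2}
\mathcal L^\ell(X|W,\alpha,\gamma,\phi,Q)=\LL(\bar Y|W,\alpha,\gamma,\phi)-\sum_d\KL(Q_d\,\|\,m_d),
\end{equation}
where $\KL(Q\,\|\,m)=\int\log(dQ/dm)\,dQ$.

\begin{theorem}\label{thm:vi}
Let $V\ge3$ and let $\ell$ satisfy \eqref{eq:growth}.
\begin{enumerate}[label=(\roman*)]
\item The objective \eqref{eq:elbo2} is a lower bound of $\sum_d\log p^\ell(x_d|W,\alpha)$.
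\item Maximizing it exactly over $(\phi,Q)$ and then over $(W,\gamma)$ is the LDA step \eqref{eq:lda} with the counts
\begin{equation}\label{eq:counts}
\bar y_{vd}=\mu_v\,\partial_v\log F_d(\mu)\quad\text{at }\mu=W\widetilde h_d .
\end{equation}
This step is Algorithm~\ref{alg:vi}, and it never decreases the lower bound
\begin{equation}\label{eq:collapsed}
\sum_d\Big(\log F_d(W\widetilde h_d)-\KL(\Dir(\gamma_d)\,\|\,\Dir(\alpha))\Big).
\end{equation}
\end{enumerate}
Conversely, if a loss violates \eqref{eq:growth}, there is a document $x_d$ for which no choice of $y,\gamma,\phi$ and $c\in\R$ satisfies $\LL(y|W,\alpha,\gamma,\phi)+c\le\log p^\ell(x_d|W,\alpha)$ for all topic matrices $W$.
\end{theorem}

\begin{algorithm}[ht]
\caption{VI algorithm for NMF with a general loss / LDA with latent documents}\label{alg:vi}
\begin{algorithmic}
\Require $F_1,\dots,F_D$, $\alpha\in\R^K_{>0}$, a topic matrix $W^{(0)}$, $\gamma^{(0)}\in\R^{K\times D}_{>0}$
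\For{$n=0,1,2,\dots$}
\State $\widetilde h^{(n)}_{kd}=\exp\big(\psi(\gamma^{(n)}_{kd})-\psi(|\gamma^{(n)}_d|)\big)$
\State $r^{(n)}_{vd}=(\partial_v\log F_d)(W^{(n)}\widetilde h^{(n)}_d)$
\State $w^{(n+1)}_{vk}\propto w^{(n)}_{vk}\sum_d r^{(n)}_{vd}\,\widetilde h^{(n)}_{kd}$
\State $\gamma^{(n+1)}_{kd}=\alpha_k+\widetilde h^{(n)}_{kd}\sum_v r^{(n)}_{vd}\,w^{(n)}_{vk}$
\EndFor
\end{algorithmic}
\end{algorithm}

For the KL divergence, $m_d$ can be taken to be a point mass at $x_d$. Then $\bar Y=X$ and $r_{vd}=x_{vd}/(W\widetilde H)_{vd}$, which recovers the algorithmic equivalence of \cite{geiger}. For other losses, only the formula for $r_{vd}$ changes. Both factors are still updated jointly, with three matrix products per iteration. Without the prior, PLSA takes the place of LDA.

\begin{corollary}\label{cor:plsa}
Let $W$ and $H$ have positive, normalized columns. Suppose that each $Q_{d,Wh_d}$ has a finite mean $\bar y_d$ and that $\bar Y$ has no zero row or column. Then the PLSA step
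\[
\phi_{vkd}\propto w_{vk}h_{kd},\qquad w_{vk}\propto\sum_d\bar y_{vd}\phi_{vkd},\qquad h_{kd}\propto\sum_v\bar y_{vd}\phi_{vkd}
\]
globally minimizes a joint auxiliary function of $\sum_dD_\ell(x_d\,\|\,Wh_d)$. In particular, it does not increase the reconstruction error.
\end{corollary}

Both results are proved in Appendix~\ref{app:vi}.

\section{NMF with the $\beta$-divergence}\label{sec:beta}

We apply the classification to the $\beta$-divergence and to Amari's $\alpha$-divergence \cite{cichocki}. To avoid a clash with the prior, we index the latter by $a$:
\[
\ell^{\mathrm A}_a(x,t)=\frac{ax+(1-a)t-x^at^{1-a}}{a(1-a)},
\]
extended by continuity to $a\in\{0,1\}$. Proofs for this section are in Appendix~\ref{app:beta}.

\begin{corollary}\label{cor:beta}
Let $V\ge3$ and $\mathcal X=\R_{>0}$. The three equivalences hold exactly in the following ranges.
\begin{center}
\begin{tabular}{lccc}
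\toprule
 & direct (E1) & re-encoded (E2) & latent (E3)\\
\midrule
$\ell_\beta$ & $\beta=1$ & $1\le\beta\le2$ & $\beta\ge1$\\
$\ell^{\mathrm A}_a$ & $a=1$ & $-1\le a\le1$ & $a\le1$\\
\bottomrule
\end{tabular}
\end{center}
For $\ell_\beta$, the equivalences in these ranges also hold with $\mathcal X=\R_+$.
\end{corollary}

The re-encoding has a simple interpretation for the $\beta$-divergence. For $1<\beta<2$,
\begin{equation}\label{eq:mixture}
\ell_\beta(x,t)=\frac{\sin(\pi(\beta-1))}{\pi}\int_0^\infty\ell_1(x+s,t+s)\,s^{\beta-2}\,ds,
\end{equation}
and $\ell_2(x,t)=\lim_{s\to\infty}s\,\ell_1(x+s,t+s)$. Because $h$ is normalized, $Wh+s\one$ is proportional to $A_sWh$ for the encoding $A_s=(I+s\one\one^T)/(1+Vs)$. Thus NMF with the $\beta$-divergence fits LDA to all additively smoothed copies of the corpus at once, with the topics smoothed in the same way.

The latent documents can also be given explicitly if we allow real counts.

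\begin{lemma}\label{lem:explicit}
Let $\beta>1$, $x_d\in\R^V_+$, $M=\lceil\beta-1\rceil$, and $\kappa=(\beta-1)/M$. With $\nu_v=\sum_{u\ne v}\mu_u$, there is a measure $m_d$ as in (E3) for which, up to an additive constant,
\begin{equation}\label{eq:explicit}
\log F_d(\mu)=\sum_v\bigg(\frac{x_{vd}\,\mu_v^{\beta-1}}{\beta-1}+\frac{1-(1-\nu_v)^\kappa}{\beta}\sum_{i=0}^{M-1}\mu_v^{1+i\kappa}\bigg).
\end{equation}
It satisfies the assumptions of Theorem~\ref{thm:vi} and Corollary~\ref{cor:plsa}, and \eqref{eq:counts} also gives the means on the simplex.
\end{lemma}

For $1<\beta\le2$, Algorithm~\ref{alg:vi} therefore uses
\[
r_{vd}=x_{vd}\,\mu_v^{\beta-2}+\frac{1-(1-\nu_v)^{\beta-1}}{\beta}+\frac{\beta-1}{\beta}\sum_{u\ne v}\mu_u(1-\nu_u)^{\beta-2},\qquad\mu=W\widetilde h_d,
\]
which tends to the KL formula $x_{vd}/\mu_v$ as $\beta\downarrow1$.

\begin{example}[Least squares]
For $\beta=2$, \eqref{eq:explicit} equals $\sum_vx_{vd}\mu_v+\sum_{u<v}\mu_u\mu_v$. Hence $m_d$ is proportional to the law of a document that consists of $\Poisson(x_{vd})$ copies of each word $v$ and $\Poisson(1)$ copies of each pair of distinct words, all independent. NMF with unit-variance Gaussian noise and a Dirichlet prior is exactly LDA on this latent document, and $r_{vd}=x_{vd}+\nu_v$.
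\end{example}

\begin{example}[$\alpha$-divergence]
For $0<a<1$, the linear term of $\ell^{\mathrm A}_a$ sums to a constant on the simplex. Expanding the exponential shows that we may take $F_d(\mu)\propto\exp\big(\sum_vx_{vd}^a\mu_v^{1-a}/(a(1-a))\big)$. The LDA step is then applied to the weighted geometric means $\bar y_{vd}=x_{vd}^a\mu_v^{1-a}/a$ of the data and its reconstruction.
\end{example}

\section{Conclusion}

We have classified the entrywise losses for which NMF with normalized factors and a Dirichlet prior reduces to LDA. The KL divergence is essentially alone in admitting a direct reduction. Operator monotonicity decides whether a deterministic re-encoding exists, and a growth condition decides whether the objective and the VI algorithm carry over through latent documents.

The results have some limitations. For losses other than the KL divergence, normalizing $H$ is in general a real constraint and not just a change of scale. Outside the explicit families above, our construction of $m_d$ need not give an $F_d$ that is easy to evaluate. The measure $m_d$ is also not unique, and long latent documents lead to small steps, so we make no claim about speed relative to alternating updates. Finding the shortest latent documents for a given loss is a natural next question.

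\appendix

\section{Direct equivalence}\label{app:direct}

We first restate (E1)--(E3) as properties of functions on the simplex. We then solve a functional equation and deduce Theorem~\ref{thm:main}(i).

Throughout the appendices, $\Delta^\circ=\Delta^\circ_{V-1}$, the $e_v$ are the standard basis vectors, and $E=\{\xi\in\R^V\mid\sum_v\xi_v=0\}$. We write points of $\Delta^\circ$ as $\mu=\bar\mu+\xi$ with $\bar\mu=\one/V$ and $\xi\in E$. Let $\Cone_V$ be the convex cone of functions on $\Delta^\circ$ of the form
\begin{equation}\label{eq:cone}
\mu\mapsto b-\sum_{i=1}^ny_i\log(a_i^T\mu),\qquad b\in\R,\quad y_i\ge0,\quad a_i\in\R^V_+\setminus\{0\},
\end{equation}
and let $\Cbar_V$ be the set of finite pointwise limits of sequences in $\Cone_V$. These functions are convex. A sequence of finite convex functions on a relatively open convex set that converges pointwise to a finite limit converges uniformly on compact subsets \cite[Theorem 10.8]{rockafellar}. Hence $\Cbar_V$ is the closure of $\Cone_V$ in the metrizable topology of locally uniform convergence. It is a convex cone and is closed under finite pointwise limits.

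\begin{lemma}\label{lem:reduce}
Fix $x_d$ and let $f=D_\ell(x_d\,\|\,\cdot)$. The identity in (E1) holds if and only if $e^{-f(\mu)}=c\mu^y$ on $\Delta^\circ$. A sequence as in (E2) exists if and only if $f\in\Cbar_V$. The identity in (E3) holds if and only if $e^{-f(\mu)}=\int\mu^y\,m_d(dy)$ on $\Delta^\circ$.
\end{lemma}
\begin{proof}
If every column of $W$ equals $\mu$, then $Wh=\mu$ for all $h$. This gives the three necessity statements.

For sufficiency in (E1) and (E3), substitute $\mu=Wh$ and integrate over $h$. Tonelli's theorem applies because finiteness of $\int\mu^y\,m_d(dy)$ makes $m_d$ finite on bounded sets.

For (E2), consider a function $g$ of the form \eqref{eq:cone}. Rescaling the $a_i$ only changes $b$, so we may assume $\sum_ia_i\le\frac12\one$. The vectors $a_i$ and $\one-\sum_ia_i$ are then the rows of an encoding $A$. Giving the last row the count zero, we get $e^{-g(\mu)}=e^{-b}(A\mu)^y$. Several documents can share $A$ by pooling their rows and assigning zero counts to the rows they do not use. Finally, $\{Wh\mid h\in\Delta_{K-1}\}$ is a compact subset of $\Delta^\circ$. Convergence to $f$ is uniform on it, so the integrals over $h$ converge.
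\end{proof}

\begin{lemma}\label{lem:pexider}
Let $V\ge3$ and let $u_1,\dots,u_V$ be continuous on $(0,1)$. Suppose that $\sum_vu_v(\mu_v)=b+\eta^T\xi+\frac12B(\xi)$ on $\Delta^\circ$ for a quadratic form $B$ on $E$. Then each $u_v$ is a polynomial of degree at most two, and $u_v''+u_{v'}''=B(e_v-e_{v'})$ for $v\ne v'$.
\end{lemma}
\begin{proof}
Write $\delta_\varepsilon u(s)=u(s+\varepsilon)+u(s-\varepsilon)-2u(s)$. Let $s,s'>\varepsilon>0$ and $s+s'<1$. Since $V\ge3$, some $\mu\in\Delta^\circ$ has $\mu_v=s$ and $\mu_{v'}=s'$. The second difference at $\mu$ in the direction $e_v-e_{v'}$ gives
\[
\delta_\varepsilon u_v(s)+\delta_\varepsilon u_{v'}(s')=\varepsilon^2B(e_v-e_{v'}).
\]
Any two values $s\in(\varepsilon,1-\varepsilon)$ admit a common $s'$. Thus $\delta_\varepsilon u_v$ is constant, and all third differences of $u_v$ vanish. It follows that $u_v$ agrees with a polynomial of degree at most two on every sufficiently fine dyadic grid. The grids are nested, so the polynomial is always the same, and it equals $u_v$ by continuity. The displayed identity now gives the last claim.
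\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Sufficiency follows from $|\mu|=1$ and Lemma~\ref{lem:reduce}. Conversely, under (E1) the functions $u_v(t)=\ell(x_{vd},t)+y_v\log t$ have a constant sum on $\Delta^\circ$. Lemma~\ref{lem:pexider} shows that they are polynomials with $u_v''+u_{v'}''=0$ for all $v\ne v'$. As $V\ge3$, every $u_v$ is affine. Their slopes agree because the sum is constant. The functions $1$, $t$, and $\log t$ are linearly independent, so the three coefficients of $\ell(x,\cdot)$ are determined by $x$. Any two data values occur together in some document, so the coefficient of $t$ does not depend on $x$.
\end{proof}

\section{Re-encoded documents}\label{app:encode}

We derive an integral representation of $\Cbar_V$, by the compactness argument familiar from the L\'evy--Khintchine formula, and then determine its separable members. For $1+\lambda s>0$, define
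\[
k_\lambda(s)=\int_0^s\frac{s'}{1+\lambda s'}\,ds'=\frac{\lambda s-\log(1+\lambda s)}{\lambda^2},\qquad k_0(s)=\frac{s^2}{2}.
\]
This function and all its derivatives in $s$ are jointly continuous, and $k_\lambda''(s)=(1+\lambda s)^{-2}$. Integrating (L2) shows that every $g\in\Op$ has the form
\begin{equation}\label{eq:loewner}
g(t)=b+c\,(2t-1)+\int_{[-1,1]}k_\lambda(2t-1)\,\rho(d\lambda)
\end{equation}
with a finite non-negative measure $\rho$. Let
\[
S=\{(r,\omega)\mid r\ge0,\ \omega\in E,\ \|\omega\|_2=1,\ \one+r\omega\in\R^V_+\}.
\]
The entries of $\one+r\omega$ sum to $V$. Hence $S$ is compact, and $1+r\omega^T\xi=(\one+r\omega)^T\mu\ge V\min_v\mu_v>0$ for $(r,\omega)\in S$ and $\mu\in\Delta^\circ$.

\begin{lemma}\label{lem:rep}
For every $f\in\Cbar_V$, there are $b\in\R$, $\eta\in E$, and a finite non-negative measure $\rho$ on $S$ with
\begin{equation}\label{eq:rep}
f(\mu)=b+\eta^T\xi+\int_Sk_r(\omega^T\xi)\,\rho(dr,d\omega).
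\end{equation}
In particular, $f$ is smooth and may be differentiated under the integral.
\end{lemma}
\begin{proof}
After rescaling, each vector in \eqref{eq:cone} equals $\one+r\omega$ for some $(r,\omega)\in S$. Since $-\log(1+r\omega^T\xi)=-r\omega^T\xi+r^2k_r(\omega^T\xi)$, every member of $\Cone_V$ has the form \eqref{eq:rep}.

Let $f_j\in\Cone_V$ converge to $f$, with parameters $(b_j,\eta_j,\rho_j)$. Then $b_j=f_j(\bar\mu)$ converges. For $|rs|<1$, we have $k_r(s)+k_r(-s)=-r^{-2}\log(1-r^2s^2)\ge s^2$, with equality for $r=0$ by continuity. Taking an orthonormal basis $(\zeta_i)$ of $E$ and $\varepsilon=1/(2V)$, we obtain
\[
\varepsilon^2\rho_j(S)\le\sum_i\big(f_j(\bar\mu+\varepsilon\zeta_i)+f_j(\bar\mu-\varepsilon\zeta_i)-2f_j(\bar\mu)\big).
\]
The right-hand side is bounded in $j$. As $S$ is compact, a subsequence of $(\rho_j)$ converges weakly to some $\rho$. Along it, the integrals in \eqref{eq:rep} converge for every $\mu$. Therefore $\eta_j^T\xi$ converges for all $\xi$ near zero, and $\eta_j$ converges. This proves \eqref{eq:rep}. All derivatives of the integrand in $\xi$ are continuous on $S\times\Delta^\circ$, which gives the last statement.
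\end{proof}

\begin{lemma}\label{lem:separable}
Let $V\ge3$, let $f_1,\dots,f_V$ be continuous on $(0,1)$, and suppose that $f(\mu)=\sum_vf_v(\mu_v)$ belongs to $\Cbar_V$. Then $f_v+f_{v'}\in\Op$ for all $v\ne v'$.
\end{lemma}
\begin{proof}
Represent $f$ as in \eqref{eq:rep}. Let $E_v=\{\xi\in E\mid\xi_v=0\}$, let $\pi_v$ be the orthogonal projection onto $E_v$, and let $L_v$ be the sum of the second directional derivatives along an orthonormal basis of $E_v$.

The function $f_v(\mu_v)$ is constant in the directions of $E_v$, so $L_v$ annihilates it in the sense of distributions. The operators $L_v$ commute, so $L=L_1\cdots L_V$ annihilates $f$. Since $f$ is smooth, $Lf=0$ holds pointwise. On the other hand,
\[
L\big[k_r(\omega^T\xi)\big]=k_r^{(2V)}(\omega^T\xi)\prod_v\|\pi_v\omega\|_2^2,\qquad k_r^{(2V)}(0)=(2V-1)!\,r^{2V-2}.
\]
Evaluating at $\bar\mu$ yields
\[
\int_Sr^{2V-2}\prod_v\|\pi_v\omega\|_2^2\;\rho(dr,d\omega)=0 .
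\]
The integrand is non-negative. Hence $\rho$ is concentrated on the union of $S_0=\{r=0\}$ and the sets $S_v=\{r>0,\ \pi_v\omega=0\}$. These sets are disjoint because $V\ge3$.

On $S_v$, all coordinates of $\omega$ other than the $v$-th are equal. Thus $\omega^T\xi=\sigma\,(\mu_v-1/V)$ for a number $\sigma=\sigma(\omega)$, and $S_v$ contributes to \eqref{eq:rep} a function $g_v(\mu_v)$ with
\[
g_v'(t)=\int_{S_v}\frac{\sigma^2(t-1/V)}{1+r\sigma(t-1/V)}\,\rho(dr,d\omega).
\]
The denominator is positive for $t\in(0,1)$. At a non-real point $z$, the imaginary part of the integrand is $\sigma^2\operatorname{Im}z/|1+r\sigma(z-1/V)|^2$. By (L1), the integrand is operator monotone. This property is preserved by integration, so $g_v\in\Op$.

The set $S_0$ contributes $\frac12B(\xi)$, where $B(\xi)=\int_{S_0}(\omega^T\xi)^2\,d\rho\ge0$. Lemma~\ref{lem:pexider} applied to $u_v=f_v-g_v$ shows that $u_v+u_{v'}$ is a polynomial with constant second derivative $B(e_v-e_{v'})\ge0$. Such a polynomial belongs to $\Op$. Therefore $f_v+f_{v'}=g_v+g_{v'}+(u_v+u_{v'})\in\Op$.
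\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume (E2) and take the document with all entries equal to $x$. Lemmas~\ref{lem:reduce} and \ref{lem:separable} give $2\ell(x,\cdot)\in\Op$.

For the converse, it suffices to show that $\mu\mapsto g(\mu_v)$ belongs to $\Cbar_V$ for every $g\in\Op$. Put $\tau=2\mu_v-1$. For $|\lambda|\le1$, we have
\[
1+\lambda\tau=(1+\lambda)\mu_v+(1-\lambda)\sum_{u\ne v}\mu_u\quad\text{on }\Delta^\circ,
\]
so $-\log(1+\lambda\tau)\in\Cone_V$. It follows that $\pm\tau=\lim_{\lambda\downarrow0}-\lambda^{-1}\log(1\mp\lambda\tau)$ belongs to $\Cbar_V$. Hence $k_\lambda(\tau)\in\Cbar_V$ for $\lambda\ne0$, and by taking a limit also for $\lambda=0$. By continuity in $\lambda$, the integral in \eqref{eq:loewner} is a pointwise limit of finite non-negative combinations of these functions. Thus $g(\mu_v)\in\Cbar_V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
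If $\ell(x,\cdot)\in\Op$ for all $x$, the approximations just constructed converge uniformly on $\{Wh\mid h\in\Delta_{K-1}\}$. The corresponding LDA posterior densities therefore converge pointwise.

Conversely, let all entries of $x_d$ equal $x$. Dividing the densities by the prior and taking logarithms shows that $h\mapsto D_\ell(x_d\,\|\,Wh)$ belongs to $\Cbar_K$ for every topic matrix $W$. Let $W$ tend to the matrix $W_0$ whose columns are $e_1$, $e_2$, and $K-2$ copies of the uniform distribution on $\{3,\dots,V\}$. Since $W_0h\in\Delta^\circ$ for $h\in\Delta^\circ_{K-1}$, closedness gives $D_\ell(x_d\,\|\,W_0\,\cdot)\in\Cbar_K$. The substitution $h_1=\theta_1$, $h_2=\theta_2$, and $h_k=\theta_3/(K-2)$ for $k\ge3$ maps $\Cbar_K$ into $\Cbar_3$. Hence the function
\[
\theta\mapsto\ell(x,\theta_1)+\ell(x,\theta_2)+(V-2)\,\ell\big(x,\theta_3/(V-2)\big)
\]
belongs to $\Cbar_3$, and Lemma~\ref{lem:separable} gives $2\ell(x,\cdot)\in\Op$.
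\end{proof}

\section{Latent documents}\label{app:latent}

We now complete the proof of Theorem~\ref{thm:main}. The following lemma is a one-sided variant of the Bernoulli factory constructions in \cite{keane,morina}.

\begin{lemma}\label{lem:series}
Let $G\colon\Delta^\circ\to[1,\infty)$ be continuous. Then $G(\mu)=\sum_{n\in\N_0^V}c_n\mu^n$ on $\Delta^\circ$ for some coefficients $c_n\ge0$.
\end{lemma}
\begin{proof}
For $j\ge1$, define $G_j(\mu)=\inf_{\mu'\in\Delta^\circ}\big(G(\mu')+j\|\mu-\mu'\|_2\big)$ on the closed simplex. These functions are continuous, satisfy $1\le G_j\le G_{j+1}$, and converge to $G$ on $\Delta^\circ$. Recall that the Bernstein polynomials
\[
\sum_{|n|=N}u(n/N)\,\frac{N!}{\prod_vn_v!}\,\mu^n
\]
of a continuous function $u$ on the closed simplex converge uniformly to $u$. Their coefficients are non-negative if $u\ge0$.

Set $P_0=0$, and suppose that $P_{j-1}$ is a polynomial with $P_{j-1}<G_j$ on the closed simplex. Choose $0<\varepsilon<\min\{1/j,\min(G_j-P_{j-1})\}$. Let $B_j$ be a Bernstein polynomial of the positive function $G_j-P_{j-1}-\varepsilon/2$ with uniform error less than $\varepsilon/2$. Then $P_j=P_{j-1}+B_j$ satisfies $G_j-1/j<P_j<G_j\le G_{j+1}$, so the construction continues. We obtain $G=\sum_jB_j$ on $\Delta^\circ$, and the non-negative terms can be collected by monomials.
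\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and of the implications]
Assume (E3) and let all entries of $x_d$ equal $x$. By Lemma~\ref{lem:reduce}, $m_d$ is non-zero and finite on bounded sets. Hence $0<m_d([0,M]^V)<\infty$ for some $M$. Restricting the integral to this cube gives
\begin{equation}\label{eq:dominated}
D_\ell(x_d\,\|\,\mu)\le b-M\sum_v\log\mu_v\quad\text{on }\Delta^\circ
\end{equation}
for some $b\in\R$. Take $\mu_1=t$ and $\mu_v=(1-t)/(V-1)$ for $v\ge2$. Since $\ell(x,\cdot)$ is bounded below, \eqref{eq:dominated} implies \eqref{eq:growth}.

Conversely, assume \eqref{eq:growth} and let $x_d$ be arbitrary. On $\Delta^\circ$, we have $\mu_v(1-\mu_v)\ge\prod_u\mu_u$. Hence \eqref{eq:dominated} holds for some $b$ and some integer $M\ge0$. The function $G(\mu)=e^{b-D_\ell(x_d\|\mu)}\prod_v\mu_v^{-M}$ is continuous and at least one. Lemma~\ref{lem:series} gives
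\[
e^{-D_\ell(x_d\|\mu)}=\sum_{n\in\N_0^V}e^{-b}c_n\,\mu^{n+M\one},
\]
and (E3) follows from Lemma~\ref{lem:reduce}, with a measure supported on integer vectors.

Finally, $c-y/t$ satisfies (L1) for $y\ge0$, so (E1) implies (E2). For $|\lambda|\le1$ and $\tau=2t-1$,
\[
k_\lambda(\tau)\le\int_0^{|\tau|}\frac{ds}{1-s}=-\log(1-|\tau|)\le-\log\big(t(1-t)\big).
\]
By \eqref{eq:loewner}, every member of $\Op$ satisfies \eqref{eq:growth}, so (E2) implies (E3).
\end{proof}

\section{Variational inference}\label{app:vi}

This section contains the proofs for Section~\ref{sec:alg}. We begin with two observations.

First, let $\mu\in\R^V_{>0}$ with $|\mu|<1$. Then $\mu^y=|\mu|^{|y|}(\mu/|\mu|)^y$, and $y_v|\mu|^{|y|}$ is bounded in $y$, locally uniformly in $\mu$. Since $F_d$ is finite on $\Delta^\circ$, it can be differentiated under the integral at $\mu$. The measure $Q_{d,\mu}$ therefore has the finite mean $(\mu_v\partial_v\log F_d(\mu))_v$.

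Second, let $Q_d\ll m_d$ have a finite mean $\bar y_d$. For positive $\mu$ with $|\mu|\le1$, the definition of $Q_{d,\mu}$ gives
\begin{equation}\label{eq:gibbs}
\sum_v\bar y_{vd}\log\mu_v-\KL(Q_d\,\|\,m_d)=\log F_d(\mu)-\KL(Q_d\,\|\,Q_{d,\mu})\le\log F_d(\mu),
\end{equation}
with equality for $Q_d=Q_{d,\mu}$. This also shows that $\KL(Q_d\,\|\,m_d)$ is well defined in $(-\infty,\infty]$.

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Fix $(W,\gamma)$ and put $\mu_d=W\widetilde h_d$. As $K\ge2$, Jensen's inequality gives $\widetilde h_{kd}<\gamma_{kd}/|\gamma_d|$, so $|\mu_d|<1$. Moreover,
\begin{equation}\label{eq:jensen}
\sum_k\phi_{vkd}\log\frac{w_{vk}\widetilde h_{kd}}{\phi_{vkd}}\le\log\mu_{vd},
\end{equation}
with equality for $\phi_{vkd}=w_{vk}\widetilde h_{kd}/\mu_{vd}$. By \eqref{eq:gibbs} and \eqref{eq:jensen}, this $\phi$ and $Q_d=Q_{d,\mu_d}$ maximize \eqref{eq:elbo2}. The maximum is \eqref{eq:collapsed}, and the means are \eqref{eq:counts}.

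With this $\phi$, the LDA bound \eqref{eq:elbo} for a single document $y$ reads
\[
\mu_d^{\,y}\,e^{-\KL(\Dir(\gamma_d)\|\Dir(\alpha))}\le\pL(y|W,\alpha).
\]
Integrating against $m_d$ shows that \eqref{eq:collapsed} is at most $\sum_d\log p^\ell(x_d|W,\alpha)$. This proves (i).

Now keep $(\phi,Q)$ fixed and put $n_{kd}=\sum_v\bar y_{vd}\phi_{vkd}$. Up to a constant, \eqref{eq:elbo2} equals
\[
\sum_{v,k}\Big(\sum_d\bar y_{vd}\phi_{vkd}\Big)\log w_{vk}-\sum_d\KL(\Dir(\gamma_d)\,\|\,\Dir(\alpha+n_d)).
\]
Its maximizer in $(W,\gamma)$ is given by \eqref{eq:lda} with $Y=\bar Y$. The new $W$ is positive by our assumption on the measures $m_d$. Since $\bar y_{vd}\phi_{vkd}=r_{vd}w_{vk}\widetilde h_{kd}$, this step is Algorithm~\ref{alg:vi}. Neither maximization decreases \eqref{eq:elbo2}, which proves (ii).

For the converse, let \eqref{eq:growth} fail at $x$, and let all entries of $x_d$ equal $x$. If every column of $W$ equals $\mu$, then $\LL(y|W,\alpha,\gamma,\phi)=\sum_vy_v\log\mu_v+\text{const}$. A bound as in the statement would thus give \eqref{eq:dominated} with $M=\max_vy_v$. As shown in Appendix~\ref{app:latent}, this implies \eqref{eq:growth}, a contradiction.
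\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plsa}]
Let $Q_d=Q_{d,Wh_d}$, and let $\phi$ be as stated. For positive, normalized $(W',H')$, define
\[
G(W',H')=-\sum_{v,k,d}\bar y_{vd}\phi_{vkd}\log\frac{w'_{vk}h'_{kd}}{\phi_{vkd}}+\sum_d\KL(Q_d\,\|\,m_d).
\]
By \eqref{eq:gibbs} and by \eqref{eq:jensen} with $(W',H')$ in place of $(W,\widetilde H)$, we have $G(W',H')\ge\sum_dD_\ell(x_d\,\|\,W'h'_d)$, with equality at $(W,H)$. The function $G$ is a sum of separate cross-entropies for the columns of $W'$ and $H'$. Its global minimizer is the stated update.
\end{proof}

\section{The $\beta$- and $\alpha$-divergences}\label{app:beta}

Here we verify the statements of Section~\ref{sec:beta}.

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
The derivatives in $t$ are
\[
\partial_t\ell_\beta=t^{\beta-1}-xt^{\beta-2},\qquad\partial_t\ell^{\mathrm A}_a=\frac{1-(x/t)^a}{a},
\]
where the second expression is read as $\log(t/x)$ for $a=0$. For $x>0$, they have the form $c-y/t$ only if $\beta=1$ and $a=1$, respectively. This settles (E1).

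For (E2), we use (L1). At $z=\varrho e^{i\theta}$ with $0<\theta<\pi$, the continuation of $\partial_t\ell_\beta$ has the imaginary part
\[
\varrho^{\beta-1}\sin((\beta-1)\theta)+x\varrho^{\beta-2}\sin((2-\beta)\theta).
\]
Both terms are non-negative if $1\le\beta\le2$ and $x\ge0$. If $\beta>2$, the first term is negative for some $\theta$ and dominates as $\varrho\to\infty$. If $\beta<1$ and $x>0$, the second term is negative for some $\theta$ and dominates as $\varrho\to0$. For $\ell^{\mathrm A}_a$, the imaginary part is $(x/\varrho)^a\sin(a\theta)/a$, or $\theta$ if $a=0$. It is non-negative for all $\theta$ exactly when $|a|\le1$.

For (E3), the losses are bounded on $(0,1)$ if $\beta>1$ or $a<1$, and they grow at most logarithmically if $\beta=1$ or $a=1$. If $\beta<1$ or $a>1$, they grow like a negative power of $t$ as $t\to0$, which violates \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mixture}]
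We have $\partial_t\ell_1(x+s,t+s)=(t-x)/(t+s)$ and $\partial_t\ell_\beta(x,t)=(t-x)t^{\beta-2}$, and both losses vanish at $t=x$. The claim follows by integrating in $t$, using Tonelli's theorem and the classical identity
\[
\int_0^\infty\frac{s^{\beta-2}}{t+s}\,ds=\frac{\pi\,t^{\beta-2}}{\sin(\pi(\beta-1))}\qquad(1<\beta<2).
\]
The limit for $\beta=2$ follows in the same way from $s/(t+s)\uparrow1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
Let $P(\mu)$ denote the right-hand side of \eqref{eq:explicit}. On $\Delta^\circ$, we have $1-\nu_v=\mu_v$, and the geometric sum gives
\[
(1-\mu_v^\kappa)\sum_{i=0}^{M-1}\mu_v^{1+i\kappa}=\mu_v-\mu_v^\beta .
\]
Since $|\mu|=1$, it follows that $P=-D_{\ell_\beta}(x_d\,\|\,\cdot)+\text{const}$ on $\Delta^\circ$.

Because $0<\kappa\le1$, the binomial series of $1-(1-\nu)^\kappa$ has non-negative coefficients, and it converges for $0\le\nu<1$. Hence $P$ is a countable non-negative combination of monomials $\mu^y$ with $y\in\R^V_+$. The same holds for $e^P=\sum_nP^n/n!$. The coefficients of $e^P$, multiplied by a suitable constant, define $m_d$, and (E3) follows from Lemma~\ref{lem:reduce}.

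These series converge on the open set $\{\mu\in\R^V_{>0}\mid\nu_v<1\text{ for all }v\}$, which contains $\Delta^\circ$. We may therefore differentiate term by term also at points of $\Delta^\circ$, so the means are finite and given by \eqref{eq:counts}. They are positive because $P$ contains the term $\kappa\mu_v\nu_v/\beta$ for every $v$.
\end{proof}

\end{document}
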